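\documentclass[11pt,reqno]{amsart}

\usepackage{a4wide}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\mean}{\mathbb E}
\newcommand{\prob}{\mathbb P}
\newcommand{\de}{{\rm d}}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\pvint}{\,\mathrm{p.v.}\!\int_{-i\infty}^{i\infty}}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\begin{document}

\title[A short proof of the extended Hewitt formula]{A short proof of the extended Hewitt inversion formula, with an application to fluctuation theory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of B\u adil\u a's extension of Hewitt's inversion formula, for every finite complex measure on the plane and every integrable function of bounded variation. One integration by parts turns the truncated inversion integral into the integral of a bounded kernel against a fixed finite measure, and bounded convergence gives the result. Neither conditional distributions nor a Fourier inversion theorem are used. We then derive the integral representations for the busy and idle periods of a single server queue driven by i.i.d.\ pairs of service and inter-arrival times. They include correction terms for the cases where the embedded random walk can return exactly to zero or a service time can vanish.
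\end{abstract}

\maketitle

\section{Introduction}

In a single server queue, the busy and idle periods are described by the first passage below zero of a random walk with increments $B-A$, where $B$ is a service time and $A$ is the time to the next arrival. Identities of Spitzer's type express their transforms through expectations over the events that the walk is negative. To rewrite these in terms of the transform of $(B,A)$, one needs an inversion formula.

The formula traditionally used is that of Hewitt \cite{Hewitt}. Spitzer \cite{Spitzer57} applied it to the maxima of partial sums, and Kingman \cite{Kingman} to the busy period when $A$ and $B$ are independent. To allow for dependence, B\u adil\u a \cite[Thm.~1]{Badila} extended it to measures on $\R^2$ which need not be products. The proof in \cite{Badila}, the only one we know of, has four stages. The measure is split into positive parts, which are disintegrated into regular conditional distributions. A product involving the conditional distribution function is shown to have bounded variation outside a null set. The Dirichlet--Jordan theorem is applied to this product. Finally, the second mean value theorem supplies a bound under which the limit can be integrated.

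The aim of this note is to prove the same theorem, under the same hypotheses, without these four stages. We leave the measure intact and decompose the test function, writing it as a mixture of indicators of half-lines. The truncated inversion integral then becomes a difference of two sine integrals, integrated against a finite measure that does not depend on the truncation; this is identity (\ref{key}). Besides Fubini's theorem, bounded convergence and the Stieltjes measure of a function of bounded variation, the proof uses only
\begin{equation}\label{dirichlet}
\lim_{x\to\infty}\int_0^x\frac{\sin t}{t}\,\de t=\frac{\pi}{2}.
\end{equation}

The tools are classical. The kernel and its bounded convergence come from the textbook proof of L\'evy's inversion formula, as in Billingsley \cite[Thm.~26.2]{Billingsley}. Integration by parts against the sine integral is a known device in the Fourier inversion of functions of bounded variation. For that subject see Riesz and Livingston \cite{RL} and M\'oricz \cite{Moricz}, and for a recent use of the device in two variables see Torres-Teutle et al.\ \cite{TMM}. What we add is the observation that the extended formula is L\'evy's computation with both endpoints of the interval treated as integration variables.

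Section \ref{sec inversion} contains the whole proof of the inversion formula. In Section \ref{sec fluct} we deduce the representations of the busy and idle periods given in \cite[Thm.~2]{Badila}, together with the corrections they need in the presence of certain atoms. Section \ref{sec examples} illustrates these corrections.

\section{On the extended inversion formula}\label{sec inversion}

We begin with the kernel behind L\'evy's formula. Put $\sigma(x)=\frac1\pi\int_0^x \frac{\sin t}{t}\,\de t$ and, for $T>0$,
\[
K_T(u,v,w):=\int_v^w\frac{\sin T(u-y)}{\pi(u-y)}\,\de y=\sigma\bigl(T(u-v)\bigr)-\sigma\bigl(T(u-w)\bigr).
\]
The function $\sigma$ is continuous and odd. By (\ref{dirichlet}) it is therefore bounded, and $\sigma(Tx)\to\frac12\sgn x$ as $T\to\infty$, where $\sgn 0=0$. Hence, for $v<w$,
\begin{equation}\label{kernel}
|K_T|\le 2\sup|\sigma|,\qquad
\lim_{T\to\infty}K_T(u,v,w)=\tfrac12\,1_{\{v\le u<w\}}+\tfrac12\,1_{\{v<u\le w\}}.
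\end{equation}

\subsection*{Preliminaries}

Let $f:\R\to\C$ be Lebesgue integrable and of bounded variation. It is bounded and is continuous outside a countable set. It has a limit at $+\infty$, which is $0$ by integrability. Its Stieltjes measure with the sign reversed, $\mu=-\de f$, is thus a finite complex measure satisfying
\begin{equation}\label{mu}
f(y+)=\mu\bigl((y,\infty)\bigr),\qquad f(y-)=\mu\bigl([y,\infty)\bigr).
\end{equation}

Let $H(\de u,\de v)$ be a complex Borel measure on $\R^2$ of finite total variation. The symbols $H(\de u,y)$, $H(\de u,u+)$ and $H(\de u,u-)$ stand for the $u$-marginals of the restrictions of $H$ to the sets
\[
\{v\le y\},\qquad \{v\le u\},\qquad \{v<u\},
\]
respectively. These are the measures so denoted in \cite{Badila}; see Remark \ref{rem notation}.

\begin{Theorem}[\textbf{Extended Hewitt formula}, B\u adil\u a]\label{thm inversion}
Let $H$ be a complex Borel measure on $\R^2$ of finite total variation, and let $f:\R\to\C$ be Lebesgue integrable and of bounded variation. Then
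\begin{multline}\label{inversion}
\lim_{T\to\infty}\frac1{2\pi i}\int_{-iT}^{iT}\left\{\int_{-\infty}^\infty\int_{-\infty}^\infty e^{\xi(u-y)}H(\de u,y)f(y)\,\de y\right\}\de\xi\\
=\frac12\int_{-\infty}^\infty\bigl\{f(u+)H(\de u,u+)+f(u-)H(\de u,u-)\bigr\}.
\end{multline}
The limit always exists, and the integrals on the right converge absolutely.
\end{Theorem}

\begin{Remark}\label{rem notation}
In \cite{Badila}, each positive part of $H$ is written as $\nu(\de u)Q(u,\de v)$, and $H(\de u,u\pm)$ means $q(u,u\pm)\nu(\de u)$, where $q(u,y)=Q(u,(-\infty,y])$. Since $q(u,u+)=Q(u,(-\infty,u])$ and $q(u,u-)=Q(u,(-\infty,u))$, these are the marginals defined above. This remark only matches the two notations and plays no part in the proof.
\end{Remark}

\begin{proof}[Proof of Theorem \ref{thm inversion}]
Let $J_T$ be the expression under the limit in (\ref{inversion}). It is an integral of $e^{\xi(u-y)}f(y)1_{\{v\le y\}}$ in the variables $\xi$, $y$ and $(u,v)$. The integrand has modulus at most $|f(y)|$, so by Fubini's theorem we may integrate over $\xi$ first:
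\[
J_T=\int_{\R^2}\left\{\int_v^\infty\frac{\sin T(u-y)}{\pi(u-y)}\,f(y)\,\de y\right\}H(\de u,\de v).
\]
With $k(w)=K_T(u,v,w)$, the inner integral is $\int_v^\infty k'(y)f(y)\,\de y$, and we integrate it by parts. For $R>v$, using $k(v)=0$ and (\ref{mu}),
\[
\int_{(v,R]}k(w)\,\mu(\de w)=\int_v^R k'(y)\,\mu\bigl((y,R]\bigr)\,\de y=\int_v^R k'(y)f(y)\,\de y-k(R)f(R+).
\]
The last term tends to $0$ as $R\to\infty$, because $k$ is bounded. Therefore
\begin{equation}\label{key}
J_T=\int_{\{v<w\}}K_T(u,v,w)\,H(\de u,\de v)\,\mu(\de w).
\end{equation}
The measure $H\otimes\mu$ has finite total variation, so (\ref{kernel}) and bounded convergence give
\begin{align*}
\lim_{T\to\infty}J_T&=\frac12\int_{\R^3}\bigl(1_{\{v\le u<w\}}+1_{\{v<u\le w\}}\bigr)\,H(\de u,\de v)\,\mu(\de w)\\
&=\frac12\int_{\R^2}\bigl(f(u+)1_{\{v\le u\}}+f(u-)1_{\{v<u\}}\bigr)\,H(\de u,\de v),
\end{align*}
where $w$ was integrated out by (\ref{mu}). This is the right-hand side of (\ref{inversion}), and it converges absolutely because $f$ is bounded.
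\end{proof}

\begin{Remark}
The classical inversion theorems follow from the argument. Hewitt's formula states that, for a finite complex measure $\phi$ on $\R$ and $f$ as above,
\[
\lim_{T\to\infty}\frac1{2\pi i}\int_{-iT}^{iT}\left\{\int e^{\xi u}\phi(\de u)\right\}\left\{\int e^{-\xi y}f(y)\,\de y\right\}\de\xi=\frac12\int[f(u+)+f(u-)]\,\phi(\de u).
\]
Taking $H=\phi\otimes\delta_0$ in (\ref{inversion}) proves this for $f1_{[0,\infty)}$. The reflection $(u,y,\xi)\mapsto(-u,-y,-\xi)$ then gives it for $f1_{(-\infty,0)}$, and one adds the two. When $\phi$ is a point mass, this is the Dirichlet--Jordan theorem for integrable functions of bounded variation.
\end{Remark}

\section{The application to fluctuations}\label{sec fluct}

Let $(B_i,A_i)$, $i\ge1$, be independent copies of a random vector $(B,A)$ with an arbitrary distribution on $[0,\infty)^2$, and write
\[
h(s_1,s_2)=\mean e^{-s_1B-s_2A},\qquad b_n=\sum_{i=1}^nB_i,\qquad S_n=\sum_{i=1}^n(B_i-A_i).
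\]
In the queue, $N=\inf\{n\ge1:S_n<0\}$ counts the customers in a busy period, $P=b_N$ is the length of that period, and $I=-S_N$ is the idle period that follows it. Expectations containing $z^N$ are taken over $\{N<\infty\}$. Logarithms and square roots are principal, and $\mathrm{p.v.}\int_{-i\infty}^{i\infty}$ means $\lim_{T\to\infty}\int_{-iT}^{iT}$.

The probabilistic input is the following classical identity; see Spitzer \cite{Spitzer56}, Baxter \cite{Baxter}, Wendel \cite{Wendel} and, for this form, Kingman \cite{Kingman}. We include the standard Wiener--Hopf proof, along the lines of Feller \cite[XVIII.3]{Feller}.

\begin{Proposition}[Spitzer, Baxter, Wendel]\label{prop Spitzer}
For $\real s_1\ge0$, $\real s_2\le0$ and $|z|<1$,
\begin{equation}\label{spitzer}
\mean\{z^Ne^{-s_1b_N-s_2S_N}\}=1-\exp\left\{-\sum_{n=1}^\infty\frac{z^n}{n}\,\mean[e^{-s_1b_n-s_2S_n};\,S_n<0]\right\}.
\end{equation}
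\end{Proposition}

\begin{proof}
Both sides are analytic in $|z|<1$, so we may assume $|z|<\frac12$. The measures
\begin{gather*}
F(\de x)=z\,\mean[e^{-s_1b_1};\,S_1\in\de x],\qquad L(\de x)=\mean[z^Ne^{-s_1b_N};\,S_N\in\de x],\\
G(\de x)=\sum_{n\ge1}z^n\,\mean[e^{-s_1b_n};\,N>n,\ S_n\in\de x]
\end{gather*}
then have total variation less than $1$. The event $\{N>n-1\}$ depends on the first $n-1$ pairs only, and splits into $\{N>n\}$ and $\{N=n\}$. Hence $(\delta_0+G)*F=G+L$, that is,
\[
\delta_0-L=(\delta_0+G)*(\delta_0-F).
\]
For a measure $M$ of total variation less than $1$, put $\ell(M)=\sum_{n\ge1}M^{*n}/n$. Its Fourier transform is $-\log(1-\widehat M)$. Since $1+\widehat G$ and $1-\widehat F$ have positive real parts, their logarithms add, and so $\ell(L)=\ell(-G)+\ell(F)$. Now $\ell(L)$ is carried by $(-\infty,0)$ and $\ell(-G)$ by $[0,\infty)$. Thus $\ell(L)$ is the restriction of $\ell(F)$ to $(-\infty,0)$. Integrating $e^{-s_2x}$ against these two measures gives (\ref{spitzer}).
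\end{proof}

To account for atoms, set
\[
p=\prob(B=0),\qquad c(z,s)=\frac12\sum_{n=1}^\infty\frac{z^n}{n}\,\mean[e^{-sb_n};\,S_n=0].
\]

\begin{Theorem}\label{thm queue}
For $\real s>0$ and $|z|<1$,
\begin{multline}\label{busy}
\mean\{z^Ne^{-sP}\}=1-\sqrt{1-zp}\;\exp\biggl\{c(z,s)\\
+\frac1{2\pi i}\pvint\frac{\de\xi}{s-\xi}\Bigl(\log[1-zh(\xi,0)]-\log[1-zh(\xi,s-\xi)]\Bigr)\biggr\},
\end{multline}
\begin{equation}\label{idle}
\mean\{z^Ne^{-sI}\}=1-\exp\left\{c(z,0)+\frac1{2\pi i}\pvint\frac{\de\xi}{s+\xi}\log[1-zh(\xi,-\xi)]\right\}.
\end{equation}
\end{Theorem}

\begin{proof}
Let $(X,Y)$ be any random vector with $Y\ge0$, and let $(X_n,Y_n)$ be the sum of $n$ independent copies of it. Apply Theorem \ref{thm inversion} to $f(y)=e^{-sy}1_{\{y\ge0\}}$ and, as in \cite{Badila}, to the harmonic measure
\[
H=\sum_{n=1}^\infty\frac{z^n}{n}\,\prob\bigl((X_n,Y_n)\in\cdot\,\bigr),
\]
which is finite because $|z|<1$. The expression in braces on the left of (\ref{inversion}) equals
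\[
\int_{\R^2}\frac{e^{\xi u-(s+\xi)v}}{s+\xi}\,H(\de u,\de v)=-\frac{\log[1-z\,\mean e^{\xi X-(s+\xi)Y}]}{s+\xi}.
\]
On the right, $f(u+)=e^{-su}$ for $u\ge v\ge0$, and $f(u-)=e^{-su}$ for $u>v\ge0$. Therefore
\begin{multline}\label{master}
\frac1{2\pi i}\pvint\frac{\de\xi}{s+\xi}\log[1-z\,\mean e^{\xi X-(s+\xi)Y}]\\
=-\sum_{n=1}^\infty\frac{z^n}{n}\Bigl(\mean[e^{-sX_n};\,X_n>Y_n]+\tfrac12\,\mean[e^{-sX_n};\,X_n=Y_n]\Bigr).
\end{multline}

The choice $(X,Y)=(A-B,0)$ shows that the exponent in (\ref{idle}) is $-\sum_n\frac{z^n}{n}\mean[e^{sS_n};S_n<0]$. So (\ref{idle}) is (\ref{spitzer}) with $s_1=0$ and $s_2=-s$.

Next, subtract (\ref{master}) for $(X,Y)=(B,A)$ from (\ref{master}) for $(X,Y)=(B,0)$. Replacing $\xi$ by $-\xi$ in the integrand does not change a symmetric integral, so the left-hand side is the integral term of (\ref{busy}). The right-hand side is
\begin{multline*}
-\sum_{n=1}^\infty\frac{z^n}{n}\Bigl(\mean e^{-sb_n}-\tfrac12p^n-\mean[e^{-sb_n};\,S_n>0]-\tfrac12\,\mean[e^{-sb_n};\,S_n=0]\Bigr)\\
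=-\sum_{n=1}^\infty\frac{z^n}{n}\,\mean[e^{-sb_n};\,S_n<0]-c(z,s)-\tfrac12\log(1-zp).
\end{multline*}
So (\ref{busy}) is (\ref{spitzer}) with $s_1=s$ and $s_2=0$.
\end{proof}

\begin{Remark}
Suppose that
\begin{equation}\label{no atoms}
\prob(B=0)=0\qquad\text{and}\qquad\prob(S_n=0)=0\ \text{ for all }n\ge1.
\end{equation}
Then $p$ and $c$ vanish, and (\ref{busy}), (\ref{idle}) are exactly the two formulas of \cite[Thm.~2]{Badila}. That theorem is stated without (\ref{no atoms}). Its proof assumes the second condition, identifies it with $\prob(A=B)=0$, and treats it as inessential.

In fact (\ref{no atoms}) is necessary for both uncorrected formulas to hold for all $z$ and $s$. Comparison with (\ref{idle}) forces $e^{c(z,0)}=1$ on the unit disc. As $c(0,0)=0$, the power series $c(z,0)$ vanishes, and hence $\prob(S_n=0)=0$ for every $n\ge1$. Comparison with (\ref{busy}) then forces $p=0$.
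\end{Remark}

\section{Examples}\label{sec examples}

Each of the two corrections can be needed even when $\prob(A=B)=0$.

\medskip
\textbf{Example 1} (Returns to zero) Let $(B,A)$ equal $(2,1)$ or $(1,2)$, each with probability $\frac12$. Then $S_n$ is the simple symmetric walk, $p=0$ and $c(z,0)=z^2/8+O(z^4)$. With $c$ omitted, the right-hand side of (\ref{idle}) would be
\[
1-e^{-c(z,0)}\bigl(1-\mean\{z^Ne^{-sI}\}\bigr)=\tfrac12e^{-s}z+\tfrac18z^2+O(z^3).
\]
The true transform has no term in $z^2$, because $N$ is odd.

\medskip
\textbf{Example 2} (Vanishing service times) Let $B=0$ and $A=1$. Then $N=1$, $P=0$, $c=0$ and $p=1$, and both sides of (\ref{busy}) equal $z$. Without the factor $\sqrt{1-zp}$, the right-hand side would be $1-\sqrt{1-z}$.

\medskip
\textbf{Concluding remarks.} L\'evy's kernel $K_T(u,v,w)$ tests, in the limit, whether $u$ lies between $v$ and $w$. In (\ref{key}), the measure $H$ supplies the point $u$ and the left endpoint $v$, while the test function supplies the right endpoint $w$. The bound in (\ref{kernel}) is uniform in all three variables, so the joint distribution of $u$ and $v$ has no effect on the passage to the limit. This is why dependence between the coordinates requires no conditioning. The weight $\frac12$ that the kernel gives to the endpoints accounts both for the one-sided limits in Theorem \ref{thm inversion} and for the corrections in Theorem \ref{thm queue}.

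\end{document}
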